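# The Anchor Complexity of Fused Partial Gromov–Wasserstein: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure matrices in a Gromov–Wasserstein (GW) problem are often obtained one row at a time: one shortest-path computation gives the distances from one anchor point to all others. We determine the exponent of the number of anchors needed to solve the fused partial GW problem when no correspondence between anchors is known. For arbitrary weighted spaces with $n\le m$ points, $O_\varepsilon(n^{1/3}\log^7 m)$ adaptively chosen anchors determine the objective within $\varepsilon$, simultaneously for all partial transport plans. They therefore determine a globally near-optimal plan for every feature cost, penalty and transported mass. Conversely, for every small $\eta>0$, estimating the optimal value to accuracy of order $\eta^2$ requires $n^{1/3-\eta}$ anchors. If the anchors are fixed in advance, finding a good plan requires order $\sqrt n$ of them. The results also hold for the classical GW problem.

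## 1 Introduction

Graphs and shapes carry both node features and pairwise structure. The GW distance [2] compares structure, its fused version [3] adds features, and its partial version [4] allows some mass to stay unmatched. Bai et al. [1] combine these in the fused partial GW (FPGW) problem and give Frank–Wolfe and Sinkhorn solvers that take both full structure matrices as input. Their clustering experiment uses shortest-path distances, whose natural unit of computation is a row. Their geometry experiment builds features from the distances to one pair of anchors that is known to correspond. This raises a basic question. How many anchors can replace the entire structure term when *no* correspondence is known?

Existing approximations do not answer it. Quantized and low-rank GW [5, 6] are accurate when the spaces have few effective degrees of freedom. Sampling solvers [7, 8] have guarantees about stationary points. The finite-space bound for random subspaces in [9] needs a sample size proportional to the number of points.

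Arora, Frieze and Kaplan [10] showed that logarithmically many correctly matched anchors suffice for dense assignment problems; see [11] for recent refinements. Their method tries every possible image of the anchors, so it reads every row of the second matrix. One can instead draw about $\sqrt n$ random anchors in each space, so that some correspond by the birthday paradox. This is the best general bound we know that follows from earlier ideas.

The closest work counts individual entries of adjacency matrices. Fischer and Matsliah [12] and Onak and Sun [13] distinguish isomorphic graphs from graphs that are far apart. Chakraborty et al. [14] estimate the edit distance when one graph is fully known. We count rows, treat both spaces as unknown, and assume no exact match. Our contributions are as follows.

- We show that about $\min(n,m)^{1/3}$ anchors suffice to learn the whole FPGW objective, with no assumption on dimension, rank or noise.
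- We prove that no exponent below $1/3$ works at every fixed accuracy, even for the GW value alone. In particular, no polylogarithmic landmark scheme approximates GW on all metric spaces.
- We prove that adaptivity is necessary to find a good plan with $o(\sqrt n)$ anchors.

The algorithm uses several known ideas: guessing the images of anchors [10], subsampling of free games [15], checking guessed anchors against estimated distances between vertices [13], an energy decrement argument [16], and matrix exponentiated updates [17], as used to learn quantum states [18]. Its main new step is to learn from many-to-one correspondences, combining about $n^{1/3}$ of them into a single operator of bounded norm. The lower bound uses the same kind of correspondences as decoys.

## 2 Background: Partial GW Problems and Anchor Queries

### 2.1 Fused partial Gromov–Wasserstein problem

Let $X$ and $Y$ have $n$ and $m$ points, with weights $p\in\mathbb R_+^n$ and $q\in\mathbb R_+^m$. Write $|\cdot|$ for total mass, and normalize so that $|p|,|q|\le1$. The structure matrices $C^X,C^Y$ are symmetric with entries in $[0,1]$. For a continuous loss $L:[0,1]^2\to\mathbb R$, set

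$$M_{i,j,i',j'}=L(C^X_{i,i'},C^Y_{j,j'}),\qquad (M\circ\gamma)_{i,j}=\sum_{i',j'}M_{i,j,i',j'}\gamma_{i',j'}.$$

Let $\Gamma_\le(p,q)$ be the set of nonnegative matrices with row sums at most $p$ and column sums at most $q$. Given a feature cost $C$ and $\omega_1,\omega_2\ge0$ with $\omega_1+\omega_2=1$, the penalized and mass-constrained problems of [1] are

$$FPGW_\lambda=\min_{\gamma\in\Gamma_\le(p,q)}\omega_1\langle C,\gamma\rangle+\omega_2\langle M\circ\gamma,\gamma\rangle+\lambda(|p|^2+|q|^2-2|\gamma|^2),\tag{1}$$

$$FMPGW_\rho=\min_{\gamma\in\Gamma_\le(p,q),\ |\gamma|=\rho}\omega_1\langle C,\gamma\rangle+\omega_2\langle M\circ\gamma,\gamma\rangle.\tag{2}$$

Classical GW is the case $\omega_2=\rho=|p|=|q|=1$ of (2).

### 2.2 Anchor queries

The weights, loss and feature cost are known. An **anchor query** selects a point of $X$ or $Y$ and returns its entire row of $C^X$ or $C^Y$. An algorithm may be randomized and may choose each anchor using earlier answers. We count anchors and place no restriction on computation.

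## 3 The Anchor Complexity of FPGW

**Theorem 3.1.**

1. *For every continuous $L$ and $\varepsilon>0$, there is an algorithm that queries $O_{L,\varepsilon}(\min(n,m)^{1/3}\log^7(n+m))$ anchors and returns a tensor $\widehat M$ such that, with probability at least $1-1/(n+m)$,*
$$|\langle(M-\widehat M)\circ\gamma,\gamma'\rangle|\le\varepsilon\qquad\text{for all }\gamma,\gamma'\in\Gamma_\le(p,q).\tag{3}$$

*In the next two statements, $n=m$, all weights are $1/n$, $\omega_2=1$, the loss is the squared difference, and the inputs are metric spaces with nonzero distances in $\{1/2,1\}$.*

2. *Fix $\eta\in(0,1/3)$ and $\rho\in(0,1]$. For large $n$, no algorithm using at most $n^{1/3-\eta}$ anchors estimates $FMPGW_\rho$ within $\eta^2\rho^2/500$ with probability $2/3$ on every input. The same holds for $FPGW_\lambda$, $\lambda\ge1/16$, with accuracy $\eta^2/500$.*

3. *There is a distribution on isometric pairs with the following property. Any algorithm that selects $o(\sqrt n)$ anchors in advance and outputs a full coupling incurs cost at least $1/8-o(1)$ with probability $1-o(1)$.*

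We describe the constructions below. The proofs are in the appendix.

### 3.1 Learning the objective from corrections

Splitting points into copies reduces statement (1) to uniform weights on $[N]=\{1,\dots,N\}$. Here $N=\ell D^3$, where $\ell,D$ are positive integers and $D$ has order $\min(n,m)^{1/3}$. For $s\ge1$, define

$$\mathcal P_s=\{\sigma\in\mathbb R_+^{N\times N}:\ \text{all row and column sums are}\le 1/N,\ \text{all entries are}\le1/(Ns)\}.$$

A larger $s$ forces a more diffuse plan.

Let $A,B$ be $N\times N$ arrays with entries in the unit ball of a Euclidean space. A query now returns one row or one column of either array. Put

$$K(\sigma,\tau)=\sum_{x,y,u,v}\sigma(x,y)\tau(u,v)\langle A(x,u),B(y,v)\rangle.$$

In our application, $K$ is a multiple of the error in the current model of the objective.

**Proposition 3.2.** *For every $\alpha_0\in(0,1)$ there are $g\in(0,1)$ and an algorithm using $O_{\alpha_0}(D\log^6N)$ queries such that, with probability $1-N^{-\omega(1)}$:*

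- *if $\max_{\sigma,\tau\in\mathcal P_\ell}|K(\sigma,\tau)|\ge\alpha_0$, it returns a matrix $W\in\mathbb R^{N^2\times N^2}$;*
- *any matrix it returns satisfies*
$$\|W\|_{\rm op}\le1,\qquad \sum_{x,u,y,v}W_{(x,u),(y,v)}\langle A(x,u),B(y,v)\rangle\ge gN^2.\tag{4}$$

The correction $W$ need not come from a feasible plan. Appendix D shows that after $O(g^{-2}\log N)$ corrections, the model is accurate on all plans.

### 3.2 Finding a correction

Set $k=\lceil\log^2N\rceil$ and $w=D\log^4N$. For $t=0,\dots,4$, define constants

$$\delta_t=\alpha_t/64,\qquad\kappa_t=2^{\delta_t^{-3}},\qquad\alpha_{t+1}=\alpha_t\delta_t/(8\kappa_t).$$

The algorithm has one branch for each $(i,j)\in\{0,1,2\}^2$ and each sign. A negative branch runs on $-B$ and negates its output. Within a branch, let

$$(\alpha,\delta,\kappa)=(\alpha_{i+j},\delta_{i+j},\kappa_{i+j}),\quad s=\ell D^i,\quad s'=\ell D^j,\quad h=sD,\quad h'=s'D.$$

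Each construction has a *mirror*, obtained by exchanging $A(x,u)$ with $B(y,v)$, $x$ with $v$, $y$ with $u$, and $(s,h)$ with $(s',h')$. Mirrored objects carry a prime.

**Step 1. Remove common directions.** Read $k$ independent uniform columns $\bar u_1,\dots,\bar u_k$ of $A$. Apply Lemma B.1, with parameters $h,\delta$, to the vectors $\mathbf a_x=k^{-1/2}(A(x,\bar u_r))_{r\le k}$. The lemma repeatedly subtracts the means of large clusters. It gives a matrix $R$ and a set $\Omega\subset[N]$. Put
$$G(x,z)=\langle(R\mathbf a)_x,(R\mathbf a)_z\rangle.$$

For each $x$, draw $z_1,\dots,z_k$ independently with probabilities proportional to $|R(x,\cdot)|$, and define
$$\widetilde A(x,\cdot)=\frac{\|R(x,\cdot)\|_1}{k}\sum_{r}\operatorname{sign}R(x,z_r)\,A(z_r,\cdot).$$
A zero row of $R$ gives a zero row. The array $\widetilde A$ is read only when needed: a row costs $k$ queries and a column costs one. The mirror construction gives $\Omega'$, $G'$ and $\widetilde B$.

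**Step 2. List the guesses.** Draw independent uniform $x_1,\dots,x_k,v_1,\dots,v_k$. Read $A(x_r,\cdot)$ and $B(\cdot,v_r)$. A *guess* $\theta$ assigns to each $v_r$ a partner $u_r\in[N]$ and a bit $e_r\in\{0,1\}$, and to each $x_r$ a partner $y_r$ and a bit $e'_r$. There are $(2N)^{2k}$ guesses. Define

$$c_\theta(x,y)=\frac1k\sum_re_r\langle A(x,u_r),B(y,v_r)\rangle,\qquad G_\theta(x,z)=\frac1k\sum_r\langle\widetilde A(x,u_r),\widetilde A(z,u_r)\rangle.$$

Let $\widetilde c_\theta$ be $c_\theta$ with $\widetilde A$ in place of $A$. The allowed pairs and the defect graph are

$$E_\theta=\{(x,y):x\in\Omega,\ G_\theta(x,x)\le2/\delta,\ \widetilde c_\theta(x,y)\ge4\delta\},$$
$$\Delta_\theta=\{\{x,z\}:x\ne z,\ G_\theta(x,z)>G(x,z)+\delta^2\}.$$

Their mirrors are a set $E'_\theta$ of pairs $(u,v)$ and a graph $\Delta'_\theta$ on the indices $v$. Call $\theta$ *tame* if there are sets $O_\theta,O'_\theta$, each of at most $\delta N$ vertices, whose deletion leaves these graphs with maximum degrees at most $h$ and $h'$, respectively.

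**Step 3. Screen the guesses.** Form independent sets $S,T\subset[N]$ by including each index with probability $w/N$. Abort the branch if either has more than $2w$ elements. Read the rows of $A,\widetilde A$ in $S$ and the columns of $B,\widetilde B$ in $T$. Keep the guesses for which $S$ spans no edge of $\Delta_\theta$ and $T$ spans no edge of $\Delta'_\theta$.

**Step 4. Collect $D$ correspondences.** We construct $(\sigma_t,\tau_t)$ for $t=1,\dots,D$. At time $t$, let
$$Z=\Big\{y:\sum_{t'<t}\sum_x\sigma_{t'}(x,y)>\frac D{\delta N}\Big\},$$
and let $Z'$ be its mirror. Each $\sigma_{t'}$ and $\tau_{t'}$ will have mass at most one, so $|Z|,|Z'|\le\delta N$.

A *row strategy* for $\theta$ is a matrix $\sigma$ supported on $\{(x,y)\in E_\theta:y\notin Z\}$ such that
$$0\le\sigma(x,y)\le\frac1{Ns},\qquad\sum_y\sigma(x,y)\le\frac1N.$$
Its $y$-marginal is unconstrained. A *column strategy* is the mirror notion. Let $\sigma_\theta$ maximize $\langle\sigma,c_\theta\rangle$ over row strategies. This problem separates over $x$, and we break ties within each row by a fixed rule. Put
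$$\operatorname{val}(\theta)=\max\{K(\sigma_\theta,\tau):\tau\text{ a column strategy}\}.$$

The data from Step 3 give an estimate $\widehat{\operatorname{val}}(\theta)$ for every guess without further queries; see (6). Proceed as follows.

- Choose a kept guess with the largest estimate. Read $A(\cdot,u_r)$ and $B(y_r,\cdot)$ for $r\le k$. This determines $\sigma_\theta$, $E'_\theta$ and both defect graphs. Abort if no guess was kept or the chosen one is not tame.
- Sample $k$ pairs $(x,y)$ from the normalization of $\sigma_\theta$ and read their rows in $A$ and $B$. Use them to estimate the coefficients of the linear function $K(\sigma_\theta,\cdot)$, taking zero if $\sigma_\theta=0$. Let $\tau$ be a column strategy maximizing this estimate.
- Obtain $\sigma_t$ from $\sigma_\theta$ by setting the entries with $x\in O_\theta$ to zero. Obtain $\tau_t$ from $\tau$ by doing the same for $v\in O'_\theta$.

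The maximizer $\tau$ and the sets $O_\theta,O'_\theta$ are also selected by fixed rules.

**Step 5. Average and verify.** Set
$$W_{(x,u),(y,v)}=\frac{\delta^3N^2}{2D}\sum_{t=1}^D\sigma_t(x,y)\tau_t(u,v).$$
Estimate $D^{-1}\sum_tK(\sigma_t,\tau_t)$ from $k$ independently sampled quadruples $(x,y,u,v)$. Return $W$ if the estimate is at least $\alpha/5$.

The cube root balances two costs. For $\ell=1$, a sample of about $\sqrt{N/D}$ rows exposes guesses that collapse far more than $D$ points onto one. About $D$ of the remaining correspondences must then be averaged to obtain bounded marginals. These costs agree when $D^3=N$.

### 3.3 Hard instances

Let $X,Y$ have $n$ points. Given symmetric sign matrices $a,b$ with zero diagonals, use the off-diagonal distances $(3+a)/4$ and $(3+b)/4$. These always satisfy the triangle inequality. Fix $\eta\in(0,1/3)$ and set

$$\Lambda=\lceil n^{1/3-\eta/2}\rceil,\quad r=\lceil n^{2/3-\eta}\rceil,\quad J=\lceil2/\eta\rceil,\quad c=1/(2J).$$

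A *decoy layer* consists of the following independent uniform objects:

- injections $\iota:[r]\to X$ and $\iota':[r]\to Y$, whose images are its *hubs*;
- maps $z:X\to[r]$ and $z':Y\to[r]$;
- a matrix $F\in\{\pm1\}^{r\times r}$.

The layer proposes the value $F(z(x),j)$ for the entry $\{x,\iota(j)\}$ of $a$. It proposes $F(i,z'(y))$ for the entry $\{y,\iota'(i)\}$ of $b$. Diagonal entries are skipped.

A *true layer* consists of a uniform symmetric sign matrix $a^\circ$ and a uniform bijection $\pi:X\to Y$. It proposes $a^\circ(x,x')$ for both $\{x,x'\}$ and $\{\pi x,\pi x'\}$.

Given independent layers, the entries are generated independently. An entry with at most $2J$ proposals takes each proposal with probability $c$, and takes a fresh uniform sign with the remaining probability. An entry with more proposals takes a fresh sign.

Let $\mathcal D_0$ use $\Lambda$ decoy layers. Let $\mathcal D_1$ use $\Lambda-1$ decoy layers and one true layer. Only the true layer lowers the GW value appreciably. However, a decoy looks like a true layer until one of its hubs is queried or two queried points collide under $z$ or $z'$.

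## 4 Applications

The algorithm does not use $C$, $\omega_1$, $\lambda$ or $\rho$. One set of anchors therefore serves all of them.

**Corollary 4.1.** *On the event (3), the following hold for all these parameters simultaneously.*

1. *Replacing $M$ by $\widehat M$ changes the values (1) and (2) by at most $\varepsilon$. Every minimizer of a modified problem is $2\varepsilon$-optimal for the original problem.*
2. *The Frank–Wolfe gap at each feasible plan changes by at most $4\varepsilon$. The two-plan objective of the Sinkhorn solver in [1] changes by at most $\varepsilon$.*

*Proof.* Each objective depends on $M$ through one bilinear term with coefficient $\omega_2\le1$. The Frank–Wolfe gap is the maximum, over feasible $\gamma'$, of the gradient at $\gamma$ paired with $\gamma-\gamma'$. This pairing contains four such terms. ∎

In particular, $\rho$ can be chosen after the queries, so the number of outliers need not be known beforehand.

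Take adjacency matrices, uniform weights and the squared loss. Then $O_\varepsilon(n^{1/3}\log^7n)$ vertex neighborhoods of two unknown $n$-vertex graphs determine, for *every* bijection between them, the number of edge disagreements within $\varepsilon n^2$. They therefore determine the graph edit distance to this accuracy.

## 5 Summary

The smallest exponent of $\min(n,m)$ that suffices for FPGW at every fixed accuracy is $1/3$. For equal sizes, squared loss and a given small accuracy $\varepsilon$, the optimal exponent lies between $1/3-O(\sqrt\varepsilon)$ and $1/3$. We do not determine it for each individual $\varepsilon$.

These results concern the information needed. The algorithm is not polynomial-time, and its constant is a tower of bounded height in $1/\varepsilon$ for the squared loss.

## A Notation and Standard Inequalities

In Appendices B–D, $\alpha_0$ is fixed and $N$ is large. "With high probability" means with probability $1-N^{-\omega(1)}$. All $o(1)$ terms are uniform over the input and its indices. A nonnegative matrix is *doubly substochastic* if its row and column sums are at most one. Such a matrix has operator norm at most one.

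**(A1) Sample means.** Consider $N^{O(1)}$ sample means, each of $k=\lceil\log^2N\rceil$ independent, identically distributed Euclidean vectors of norm $O(1)$. With high probability, all are within $\log^{-1/4}N$ of their expectations. Indeed, each expected error is $O(k^{-1/2})$, and McDiarmid's inequality bounds each failure probability by $\exp(-\Omega(\log^{3/2}N))$.

**(A2) Bernstein's inequality.** Let $S$ contain each element of $[N]$ independently with probability $w/N$. If $|\xi_x|\le1$ and $0<\zeta\le1$, then
$$\Pr\Big(\Big|\frac1w\sum_{x\in S}\xi_x-\frac1N\sum_x\xi_x\Big|>\zeta\Big)\le2e^{-\zeta^2w/3}.$$

**(A3) Janson's inequality** [19, Theorem 2.18]. Suppose a graph has $e$ edges and maximum degree at most $h$. If each vertex is retained independently with probability $\beta$, no edge is retained with probability at most $\exp(-\beta^2e/(1+2\beta h))$.

**(A4) Golden–Thompson inequality.** For real symmetric matrices, $\operatorname{tr}e^{P+H}\le\operatorname{tr}(e^Pe^H)$.

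## B Removing Common Directions

**Lemma B.1.** *Let $\mathbf a_1,\dots,\mathbf a_N$ have norm at most one, let $h\ge1$, and let $\delta\in(0,1)$. There are a matrix $R=(I-\Pi_t)\cdots(I-\Pi_1)$ and a set $\Omega$ with the following properties.*

1. *We have $t\le\delta^{-3}$. Each $\Pi_r$ is doubly substochastic with entries at most $1/h$. If $h\ge N$, then $R=I$.*
2. *We have $|\Omega|\ge(1-2\delta)N$, and $\|(R\mathbf a)_x\|^2\le1/\delta$ for $x\in\Omega$.*
3. *For every $U\subset\Omega$ with $|U|>h$, the mean of $(R\mathbf a)_x$ over $U$ has norm at most $\delta$.*

*Proof.* Start with $\mathbf r=\mathbf a$. Choose a maximal family of disjoint sets, each with more than $h$ elements and with a mean of $\mathbf r$ of norm greater than $\delta$. Stop if they cover at most $\delta N$ indices.

Otherwise, subtract from the vectors in each set their mean, and repeat. This applies an operator $I-\Pi$ of the stated form. It decreases $\sum_x\|\mathbf r_x\|^2$ by more than $\delta^3N$. The sum starts at most $N$, which bounds $t$. If $h\ge N$, the first family is empty.

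At termination, let $\Omega$ contain the uncovered indices with $\|\mathbf r_x\|^2\le1/\delta$. Markov's inequality gives property 2, and maximality gives property 3. ∎

Define
$$V(i,j)=\max\{|K(\sigma,\tau)|:\sigma\in\mathcal P_{\ell D^i},\ \tau\in\mathcal P_{\ell D^j}\}.$$
Suppose $V(0,0)\ge\alpha_0$. Choose $(i,j)\in\{0,1,2\}^2$ with $V(i,j)\ge\alpha_{i+j}$ and with $i+j$ maximal. Choose the sign of $B$ so that $K$ attains the positive value $V(i,j)$. We call this the *critical branch*.

Let $K_R$ denote $K$ with $RA$ in place of $A$.

**Lemma B.2.** *With high probability, uniformly in all indices,*
$$\|\widetilde A(x,u)-(RA)(x,u)\|=o(1),\qquad G(x,z)=\frac1N\sum_u\langle\widetilde A(x,u),\widetilde A(z,u)\rangle+o(1).$$
*In the critical branch, we also have*
$$|K_R(\sigma,\tau)-K(\sigma,\tau)|\le\alpha\delta/8\qquad(\sigma\in\mathcal P_s,\ \tau\in\mathcal P_{s'}).\tag{5}$$
*The mirror statements hold as well.*

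*Proof.* Every row of $R$ has $\ell_1$ norm at most $\kappa$. The first estimate is therefore (A1). By (A1), the Gram matrix of $\mathbf a$ is entrywise within $o(1)$ of $N^{-1}\sum_u\langle A(x,u),A(z,u)\rangle$. Multiplying by $R$ and $R^\top$ enlarges this error by at most $\kappa^2$. Together with the first estimate, this gives the second.

If $i=2$, then $h=N$ and $R=I$, so (5) is immediate. Otherwise, expand $R-I$ as a signed sum of fewer than $\kappa$ nonempty products $P$ of the matrices $\Pi_r$. Each $P$ is doubly substochastic with entries at most $1/h$. Hence $P^\top\sigma\in\mathcal P_h$. By maximality of $i+j$, the contribution of $P$ has absolute value
$$|K(P^\top\sigma,\tau)|\le V(i+1,j)<\alpha_{i+j+1}=\alpha\delta/(8\kappa).$$
Summing proves (5). ∎

## C Proof of Proposition 3.2

We show that screening controls the marginals, that a good guess survives screening, and that one sample can be reused throughout Step 4.

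**Lemma C.1.** *With high probability, every kept guess is tame.*

*Proof.* Condition on Steps 1 and 2. Suppose no deletion of at most $\delta N$ vertices reduces the maximum degree of $\Delta_\theta$ to $h$. Take an edge-maximal subgraph with maximum degree at most $h$. Deleting its vertices of degree exactly $h$ removes every edge of $\Delta_\theta$ outside the subgraph. There must therefore be more than $\delta N$ such vertices, and the subgraph has more than $\delta Nh/2$ edges.

By (A3) with $\beta=w/N$, the set $S$ spans none of these edges with probability at most
$$\exp\big(-\tfrac\delta6\min\{w^2h/N,\ w\}\big)\le\exp\big(-\tfrac\delta6\log^4N\big).$$
Here we used $h\ge\ell D$ and $N=\ell D^3$. The mirror bound is the same. A union bound over the $\exp(O(\log^3N))$ guesses completes the proof. ∎

**Lemma C.2.** *If a branch reaches Step 5, its matrix $W$ is doubly substochastic.*

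*Proof.* Let $\theta$ be tame. Fix $y$ and put $U=\{x\notin O_\theta:(x,y)\in E_\theta\}$. We claim that $|U|\le\delta^{-3}h$, and may assume $|U|>h$.

The average of $\widetilde c_\theta(x,y)$ over $U$ is at least $4\delta$. The vector $k^{-1/2}(e_rB(y,v_r))_r$ has norm at most one. By Cauchy–Schwarz, the average of $G_\theta$ over $U\times U$ is therefore at least $16\delta^2$.

By Lemma B.1, the average of $G$ over $U\times U$ is at most $\delta^2$. We have $G_\theta\le G+\delta^2$ except on at most $(h+1)|U|\le2h|U|$ ordered pairs, namely defects and diagonal pairs. On these, $G_\theta-G\le3/\delta$, since both are Gram matrices with the stated diagonal bounds. Thus
$$16\delta^2\le2\delta^2+\frac{6h}{\delta|U|},$$
which proves the claim.

Each $\sigma_t$ consequently has $y$-marginal at most $\delta^{-3}h/(Ns)=\delta^{-3}D/N$. An index receives no further mass after entering $Z$. Hence
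$$\frac1D\sum_t\sum_x\sigma_t(x,y)\le\frac{\delta^{-1}+\delta^{-3}}N\le\frac2{\delta^3N}.$$
Also $\sum_u\tau_t(u,v)\le1/N$ for every $t$. These two bounds show that column $(y,v)$ of $W$ sums to at most one. The mirror argument bounds the row sums. ∎

**Lemma C.3.** *In the critical branch, with high probability there is a guess $\theta^*$ whose defect graphs are empty and such that*
$$\operatorname{val}(\theta^*)\ge\alpha/2-8\delta-o(1)$$
*for all sets $Z,Z'$ of size at most $\delta N$.*

*Proof.* Let $(\sigma^*,\tau^*)$ maximize
$$K(\sigma,\tau)-\tfrac\alpha4(|\sigma|+|\tau|)$$
over $\mathcal P_s\times\mathcal P_{s'}$. Then $K(\sigma^*,\tau^*)\ge\alpha/2$. Define
$$c^*(x,y)=\sum_{u,v}\tau^*(u,v)\langle A(x,u),B(y,v)\rangle,$$
and define $\widetilde c^{\,*}$ in the same way using $RA$.

Decreasing an entry of $\sigma^*$ preserves feasibility. Hence $c^*\ge\alpha/4$ on the support of $\sigma^*$. Apply (5) to the restriction of $\sigma^*$ to $\{\widetilde c^{\,*}<\alpha/8\}$. It follows that this set has $\sigma^*$-mass at most $\delta$.

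Extend $\tau^*$ to a coupling $\bar\tau\ge\tau^*$ of the uniform measures. Given $v_r$, draw $u_r$ from the conditional law of $\bar\tau$. Set $e_r=1$ with probability $\tau^*(u_r,v_r)/\bar\tau(u_r,v_r)$. Draw $y_r,e'_r$ from $\sigma^*$ by the mirror rule. These auxiliary draws define $\theta^*$.

The triples $(u_r,v_r,e_r)$ are independent and identically distributed, and $u_r$ is uniform. By (A1) and Lemma B.2, with high probability,
$$c_{\theta^*}=c^*+o(1),\qquad\widetilde c_{\theta^*}=\widetilde c^{\,*}+o(1),\qquad G_{\theta^*}=G+o(1)$$
entrywise, and likewise for the mirrors. Both defect graphs are then empty.

Remove from $\sigma^*$ the pairs with $\widetilde c^{\,*}<\alpha/8$, with $x\notin\Omega$, or with $y\in Z$. This removes mass at most $4\delta$. Since $\alpha/8=8\delta$, the remainder $\sigma^\circ$ is a row strategy for $\theta^*$. The mirror construction gives a column strategy $\tau^\circ$, also with loss at most $4\delta$. Therefore
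$$\begin{aligned}\operatorname{val}(\theta^*)&\ge K(\sigma_{\theta^*},\tau^\circ)\ge K(\sigma_{\theta^*},\tau^*)-4\delta\\&\ge K(\sigma^\circ,\tau^*)-4\delta-o(1)\ge\alpha/2-8\delta-o(1).\end{aligned}$$
The third inequality uses the optimality of $\sigma_{\theta^*}$ for $c_{\theta^*}=c^*+o(1)$. ∎

We now define the estimate used in Step 4. Fix $\theta,Z,Z'$. For $f\in\mathbb R^N$, let $\phi_v(f)$ be the maximum of $\sum_u\xi_uf(u)$ over subprobability vectors $\xi$ with entries at most $1/s'$ and support in $\{u\notin Z':(u,v)\in E'_\theta\}$. This function is $1$-Lipschitz in the maximum norm. Put
$$f_x(u,v)=N\sum_y\sigma_\theta(x,y)\langle A(x,u),B(y,v)\rangle\in[-1,1].$$
Since the constraints on a column strategy separate over $v$,
$$\operatorname{val}(\theta)=\frac1N\sum_v\phi_v\Big(\frac1N\sum_xf_x(\cdot,v)\Big).$$
We estimate this by
$$\widehat{\operatorname{val}}(\theta)=\frac1w\sum_{v\in T}\phi_v\Big(\frac1w\sum_{x\in S}f_x(\cdot,v)\Big).\tag{6}$$

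Given Steps 1 and 2, the rows $A(x,\cdot)$ and $\widetilde A(x,\cdot)$ determine $\sigma_\theta(x,\cdot)$ for every guess. The column $\widetilde B(\cdot,v)$ determines $\phi_v$. Thus (6) uses only data already read.

**Lemma C.4.** *With high probability, $|\widehat{\operatorname{val}}(\theta)-\operatorname{val}(\theta)|\le\delta$ for every guess at every time in Step 4.*

*Proof.* Condition on Steps 1 and 2, and first fix $\theta,Z,Z'$. Apply (A2) with $\zeta=\delta/3$ to the average over $S$, for each $(u,v)$. Apply it also to the average over $T$ of $\phi_v(N^{-1}\sum_xf_x(\cdot,v))$. When $|T|\le2w$, the total error is at most $3\zeta=\delta$. The failure probability is $O(N^2e^{-\delta^2w/27})$.

The sets $Z,Z'$ that occur in the algorithm depend on $S,T$. However, for the fixed input they are determined by the earlier chosen guesses and the earlier sampled $k$-tuples of pairs. The rule that computes them from this record does not involve $S$ or $T$. There are at most $\exp(O(D\log^3N))$ such records. Since $w=D\log^4N$, a union bound covers all records and all current guesses. ∎

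*Proof of Proposition 3.2.* Step 3 uses $O(wk)=O(D\log^6N)$ queries. The other steps use $O(Dk)$, and there are eighteen branches.

By (A1), with high probability any branch that passes Step 5 has $D^{-1}\sum_tK(\sigma_t,\tau_t)\ge\alpha/6$. Together with Lemma C.2, this gives (4) with $g=\delta_4^3\alpha_4/12$.

Suppose $V(0,0)\ge\alpha_0$, and consider the critical branch. With high probability, $|S|,|T|\le2w$, the guess $\theta^*$ is kept, and all kept guesses are tame. The branch then does not abort. By Lemmas C.3 and C.4, every chosen guess has value at least $\alpha/2-10\delta-o(1)$.

By (A1), the sampled estimate of $K(\sigma_\theta,\cdot)$ has error $o(1)$ in every coefficient. The chosen $\tau$ is thus optimal up to $o(1)$. Removing $O_\theta$ and $O'_\theta$ costs at most $2\delta$. For all $t$,
$$K(\sigma_t,\tau_t)\ge\alpha/2-12\delta-o(1)\ge\alpha/4.$$
The branch therefore passes Step 5 with high probability. ∎

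## D Proof of Statement (1) in Theorem 3.1

### D.1 Uniform weights and a product loss

**Lemma D.1.** *Let $a,b\in[-1,1]^{N\times N}$ and $N=\ell D^3$. Using $O_{\alpha_0}(D\log^7N)$ row and column queries, one can find an array $\widehat F$ such that, with high probability,*
$$\Big|\sum_{x,y,u,v}\sigma(x,y)\tau(u,v)\big(a(x,u)b(y,v)-\widehat F_{(x,u),(y,v)}\big)\Big|\le3\alpha_0\qquad(\sigma,\tau\in\mathcal P_\ell).$$

*Proof.* Let $d=2N^2$, and let $\psi\in\mathbb R^d$ list the entries of $a$ and $b$. We maintain a positive definite model $\Psi$ of $\psi\psi^\top$, starting with $\Psi=I$. With $\nu=\|\psi\|^2\le d$, define
$$\Phi(\Psi)=\nu\log\nu-\nu-\psi^\top(\log\Psi)\psi+\operatorname{tr}\Psi.$$
If $\mu$ is the largest eigenvalue of $\Psi$, then $\Phi(\Psi)\ge\nu\log(\nu/\mu)-\nu+\mu\ge0$. Also $\Phi(I)\le d(1+\log d)$.

For symmetric $H$ with $\|H\|_{\rm op}\le1$ and $\beta\in(0,1]$, consider the update $\Psi\leftarrow\exp(\log\Psi+\beta H)$. We have $e^{\beta H}\preceq I+\beta H+\beta^2H^2$. By (A4), the change in $\Phi$ is at most
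$$-\beta\langle H,\psi\psi^\top-\Psi\rangle+\beta^2\langle\Psi,H^2\rangle.\tag{7}$$

Whenever a diagonal entry satisfies $\Psi_{ee}>2$, update with $\beta=1/4$ and with $H$ equal to minus the projection onto coordinate $e$. Since $\psi_e^2\le1$, expression (7) is at most $-1/8$. These updates need no queries, and each sequence of them terminates.

When all diagonal entries are at most two, write $\Psi$ as the Gram matrix of vectors $\hat a(x,u),\hat b(y,v)$. Apply Proposition 3.2, with fresh randomness, to
$$A=(a,\hat a)/\sqrt3,\qquad B=(b,-\hat b)/\sqrt3.$$
Each query to these arrays costs one query to $a$ or $b$, and
$$3\langle A(x,u),B(y,v)\rangle=a(x,u)b(y,v)-\Psi_{(x,u),(y,v)}.$$

If no matrix is returned, output the off-diagonal block of $\Psi$. Proposition 3.2 gives the required error bound.

If $W$ is returned, update with
$$H=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad\beta=g.$$
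By (4), $\langle H,\psi\psi^\top-\Psi\rangle\ge3gd$. Also $\langle\Psi,H^2\rangle\le\operatorname{tr}\Psi\le2d$. The potential therefore falls by at least $g^2d$.

If every call succeeds, there are at most $1+g^{-2}(1+\log d)$ calls. We stop after that many in any case. A union bound over the calls finishes the proof. ∎

### D.2 General weights and losses

Assume $n\le m$. If $m$ is bounded by a constant depending on $L$ and $\varepsilon$, query every point. Otherwise, approximate $L$ uniformly within $\varepsilon/2$ by a polynomial. Plans have mass at most one, so it suffices to treat each monomial with a sufficiently small fixed accuracy. We may thus assume $M_{i,j,i',j'}=a_{i,i'}b_{j,j'}$, where $a,b$ are entrywise powers of $C^X,C^Y$. Points of weight zero can be discarded.

Set
$$D=\lceil(2n)^{1/3}\rceil,\qquad\ell=\lceil2m/D^3\rceil,\qquad N=\ell D^3.$$
Then $2m\le N\le18m$. Replace $i\in X$ by $N_i=\ell\lceil p_iD^3/2\rceil$ copies, and $j\in Y$ by $N'_j=\lceil q_jN/2\rceil$ copies. Each side has at most $N$ copies in total. Extend $a,b$ to the copies and pad with zeros. By symmetry, a row or column of an extended matrix costs at most one anchor.

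For $\gamma\in\Gamma_\le(p,q)$, put
$$\sigma(x,y)=\frac{\gamma_{i,j}}{2N_iN'_j}$$
when $x,y$ are copies of $i,j$. Since $N_i\ge p_iN/2$ and $N'_j\ge q_jN/2$, both marginals are at most $1/N$. Since $N_i\ge\ell$ and $\gamma_{i,j}\le q_j$, the entries are at most $1/(N\ell)$. Hence $\sigma\in\mathcal P_\ell$.

Apply Lemma D.1. Let $\widehat M_{i,j,i',j'}$ be the average of $\widehat F_{(x,u),(y,v)}$ over the copies $x,y,u,v$ of $i,j,i',j'$. The left side of (3) is four times the error for the two lifted plans, so it is at most $12\alpha_0$. Taking $\alpha_0$ small enough proves statement (1). ∎

## E Proof of Statements (2) and (3) in Theorem 3.1

We use the notation of Section 3.3, and limits are taken as $n\to\infty$. Note that $\Lambda r/n\le n^{-\eta}$ for large $n$, and that $c>\eta/5$.

### E.1 The optimal values differ

Terms with $x=x'$ or $y=y'$ have total weight at most $2/n$. Thus every partial plan satisfies
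$$\langle M\circ\gamma,\gamma\rangle=\frac18\Big(|\gamma|^2-\sum_{x,y,x',y'}\gamma_{xy}\gamma_{x'y'}a(x,x')b(y,y')\Big)+O(1/n).\tag{8}$$

First let $a,b$ be independent uniform symmetric sign matrices. Every partial plan is $1/n$ times a convex combination of partial permutation matrices, of which there are at most $(n+1)^n$. Fix two of them and condition on $b$. The corresponding bilinear sum is a linear form in the independent signs of $a$, with coefficients at most $2/n^2$. By Hoeffding's inequality and a union bound, the sum in (8) is $O(\sqrt{\log n/n})$ for all $\gamma$, with probability $1-o(1)$.

Under $\mathcal D_0$, every entry between two points that are not hubs is a fresh sign. Each space has at most $\Lambda r=o(n)$ hubs, which affect (8) by $o(1)$. Therefore, with probability $1-o(1)$,
$$\langle M\circ\gamma,\gamma\rangle=|\gamma|^2/8+o(1)\quad\text{uniformly in }\gamma.$$
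In particular, $FMPGW_\rho=\rho^2/8+o(1)$, and $FPGW_\lambda=1/8+o(1)$ for $\lambda\ge1/16$.

Under $\mathcal D_1$, condition on $\pi$ and the hubs. Consider unordered pairs for which none of $x,x',\pi x,\pi x'$ is a hub. The products $a(x,x')b(\pi x,\pi x')$ are independent with mean $c^2$. Placing mass $\rho/n$ on each $(x,\pi x)$ shows that, with probability $1-o(1)$,
$$FMPGW_\rho\le\rho^2(1-c^2)/8+o(1),\qquad FPGW_\lambda\le(1-c^2)/8+o(1).$$

Since $c^2/8>\eta^2/200$, each gap exceeds twice the accuracy in statement (2). It remains to show that $Q\le n^{1/3-\eta}$ anchors cannot distinguish $\mathcal D_0$ from $\mathcal D_1$. By fixing its random choices, we may assume that the algorithm is deterministic.

### E.2 One decoy imitates an isometry

Sets $S\subset X$ and $T\subset Y$ leave a decoy layer *unexposed* if they contain none of its hubs, $z$ is injective on $S$, and $z'$ is injective on $T$.

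Consider two laws for a pair $(a^\circ,b^\circ)$. Under $\mathbb P_{\rm iso}$, these are the two isomorphic matrices of a true layer. Under $\mathbb P_{\rm dec}$, draw one decoy layer, give every entry with exactly one hub endpoint its proposed value, and give every other entry a fresh sign.

**Lemma E.1.** *For any deterministic adaptive algorithm querying at most $Q$ rows of $(a^\circ,b^\circ)$, and any output $o$,*
$$\mathbb P_{\rm iso}(o)\ge(1-Q^2/n)\,\mathbb P_{\rm dec}(o\text{ and the layer is unexposed}).$$

*Proof.* First fix $S,T$ with $|S|+|T|\le Q$. Define a law $\mathcal R$ on their rows as follows. Choose independent uniform injections
$$\zeta:S\to Y\setminus T,\qquad\xi:T\to X\setminus S.$$
Then choose the observed entries uniformly, subject only to symmetry and to
$$a^\circ(x,\xi(y))=b^\circ(y,\zeta(x))\qquad(x\in S,\ y\in T).\tag{9}$$

Under $\mathbb P_{\rm dec}$, condition on the layer being unexposed. Set $\zeta=\iota'\circ z|_S$ and $\xi=\iota\circ z'|_T$. The observed entries of $a^\circ$ use distinct independent signs, as do those of $b^\circ$. The signs used by both are exactly $F(z(x),z'(y))$ for $x\in S$, $y\in T$. These give (9).

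Under $\mathbb P_{\rm iso}$, condition on $\pi(S)\cap T=\varnothing$, which has probability at least $1-Q^2/n$. Set $\zeta=\pi|_S$ and $\xi=\pi^{-1}|_T$. An observed entry $\{x,x'\}$ with $x\in S$ has an observed image exactly when $\pi x'\in T$. Again the only identities are (9).

In both cases, the conditional law is invariant under separate relabelings of $X\setminus S$ and $Y\setminus T$. Hence $(\zeta,\xi)$ is uniform, and the rows have law $\mathcal R$.

A complete transcript of an adaptive algorithm specifies sets $S,T$ and the values of their rows. It occurs exactly when those rows take those values. Its probability under $\mathbb P_{\rm iso}$ is at least $1-Q^2/n$ times its probability under $\mathcal R$. Under $\mathbb P_{\rm dec}$, the probability that it occurs with the layer unexposed is at most its probability under $\mathcal R$. Sum over the transcripts with output $o$. ∎

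### E.3 Most decoys stay unexposed

**Lemma E.2.** *Under $\mathcal D_0$, with probability $1-o(1)$, no point is a hub in $J$ or more layers, and the algorithm leaves the last layer unexposed.*

*Proof.* The first assertion fails with probability at most $2n(\Lambda r/n)^J\le2/n$. When it holds, the queried points are hubs in at most $QJ=o(\Lambda)$ layers.

Fix $S\subset X$ with $|S|\le Q$. In each layer, independently, $z$ fails to be injective on $S$ with probability at most $Q^2/r\le n^{-\eta}$. Let $t=\lceil\Lambda/\log n\rceil$. The probability that this happens in at least $t$ layers is at most
$$(e\Lambda n^{-\eta}/t)^t\le e^{-t}.$$
There are at most $(n+1)^Q$ sets $S$, and $Q\log(n+1)=o(t)$. Hence, with probability $1-o(1)$, every such $S$ has a collision in fewer than $t$ layers. The same holds in $Y$.

Thus every choice of $Q$ anchors exposes only $o(\Lambda)$ layers, with probability $1-o(1)$. The layers are exchangeable, and the algorithm does not see their order. The probability that the last layer is exposed equals the expected fraction of exposed layers, which is $o(1)$. ∎

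*Proof of statement (2).* Given $(a^\circ,b^\circ)$, form a *mixed instance* from $\Lambda-1$ independent decoy layers and one extra proposal per entry, taken from $a^\circ$ or $b^\circ$. Under $\mathbb P_{\rm iso}$, its law is $\mathcal D_1$.

Under $\mathbb P_{\rm dec}$, couple the mixed instance with $\mathcal D_0$ by using the last layer to generate $(a^\circ,b^\circ)$. If no point is a hub in $J$ or more layers, no entry in either instance has more than $2J$ proposals. Accepting a fresh proposal is the same as drawing a fresh sign. The instances can therefore be made equal except on entries joining two hubs of the last layer. When that layer is unexposed, none of these entries is read, and the two runs coincide.

Now fix all the randomness of the mixed instance other than $(a^\circ,b^\circ)$. Each of its rows is a function of the corresponding row of $(a^\circ,b^\circ)$, so Lemma E.1 applies. Averaging over the fixed randomness and using Lemma E.2 gives
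$$\Pr_{\mathcal D_1}(\text{the algorithm answers }\mathcal D_0)\ge\Pr_{\mathcal D_0}(\text{the algorithm answers }\mathcal D_0)-o(1).$$
This bound is uniform over deterministic algorithms, so it also holds for randomized ones. By Appendix E.1, an estimator as in statement (2) would make the left side at most $1/3+o(1)$ and the right side at least $2/3-o(1)$. This is a contradiction. ∎

### E.4 Anchors fixed in advance

*Proof of statement (3).* Draw $(a,b)$ from $\mathbb P_{\rm iso}$. Fix the algorithm's random choices, and hence its sets $S,T$. With probability $1-o(1)$, we have $\pi(S)\cap T=\varnothing$.

On this event, the proof of Lemma E.1 shows that the law of the observed rows depends on $\pi$ only through $\pi|_S$ and $\pi^{-1}|_T$. Given these restrictions and the rows, the rest of $\pi$ is a uniform bijection. The output $\gamma$ therefore satisfies
$$\mathbb E\sum_x\gamma_{x,\pi x}=o(1).$$

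For permutations $\varphi,\chi$ of $X$, consider $\sum_{x,x'}a(x,x')a(\varphi x,\chi x')$. Its expectation is at most $\operatorname{fix}(\varphi)\operatorname{fix}(\chi)+n$, where $\operatorname{fix}$ counts fixed points. Changing one sign changes the sum by at most eight. By McDiarmid's inequality and a union bound, all these sums are within $O(n^{3/2}\sqrt{\log n})$ of their expectations, with probability $1-o(1)$.

Identify $Y$ with $X$ through $\pi$, and write $n\gamma$ as a convex combination of permutation matrices. The sum in (8) is then at most
$$\Big(\sum_x\gamma_{x,\pi x}\Big)^2+o(1),$$
which is $o(1)$ with probability $1-o(1)$. By (8), the cost of $\gamma$ is at least $1/8-o(1)$, although the two spaces are isometric. ∎
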